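# Unequal Shock Scales in Structural Vector Autoregression: The Exact Tolerance of Least Absolute Error under Sparse Input

Claude

*Autonomous unpublished manuscript*

## Abstract

SpinSVAR fits a structural vector autoregression (SVAR) by least absolute error, the maximum likelihood estimator for Laplacian shocks with one scale shared by all nodes. We ask how unequal the true scales may be before this estimator selects a wrong graph. For symmetric shocks that vanish with probability $q\ge 2/3$, instantaneous weights in $[-1,1]$ and out-degree at most $\Delta$, the largest safe ratio of scales is exactly $1+q\gamma_\Delta$. Here $\gamma_\Delta$ is the mean absolute value of an average of $\Delta$ normalized shocks. The ratio does not depend on the number of nodes, the lagged effects or the weakest edge, and it tends to $2$ as shocks become rare. For Laplacian shocks the safe ratio on $d$ nodes is only $1+\Theta(d^{-1/2})$. The same collapse occurs for sparse shocks under any weight bound larger than $1$.

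## 1 Introduction

Many methods for learning a directed acyclic graph (DAG) score a candidate by summing its residuals over the nodes. This treats all shocks as equally large, which in applications is at best approximately true.

**Structural vector autoregression.** An SVAR explains a time series by instantaneous effects, lagged effects and independent structural shocks. Misiakos and Püschel (2025) assume that few shocks are significant and model this with a Laplace distribution. Their maximum likelihood estimator (MLE), the basis of SpinSVAR, minimizes the total absolute residual. They prove consistency for weights in $[-1,1]$ and Laplacian shocks of a common scale.

**Challenges.** For least squares, no deviation from a common scale is safe for all graphs. In the model $x_1=s_1$, $x_2=bx_1+s_2$, the edge is reversed whenever $0<b^2<1-\operatorname{Var}s_2/\operatorname{Var}s_1$ (Reisach et al., 2021; Xue et al., 2023). Known guarantees therefore depend on the unknown model, for example through a score gap or an ordering of the variances. To our knowledge, it has not been asked whether absolute error with sparse input has a margin that holds for all graphs at once.

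**Contributions.**

- We show that it does, and determine the margin exactly (Theorem 2).
- We give a distribution-free form. If each node's shock is nonzero with probability at most $p\le1/3$, a scale ratio of $2-p(\Delta+1)/2$ is safe (Corollary 3).
- We show that the margin has exact order $d^{-1/2}$ for Laplacian input, and for sparse input with weights allowed above $1$ (Theorem 4).
- We show that the margin is lost when acyclicity is replaced by the soft penalty of SpinSVAR (Proposition 5).

## 2 SVAR with Unequal Shock Scales

We fix the model, the estimator and the notion of tolerance.

**Model.** The row vectors $x_t\in\mathbb R^{1\times d}$ satisfy
$$x_t=x_tB_0^*+x_{t-1}B_1^*+\dots+x_{t-k}B_k^*+s_t,\qquad t=0,\dots,T-1,$$
where $T>k$, $x_t=0$ for $t<0$, and $B_0^*$ is acyclic. The window graph $W^*$ stacks the matrices $B^*_\tau$. If $X_{\rm past}$ has rows $(x_t,\dots,x_{t-k})$, then $X=X_{\rm past}W^*+S$.

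Conditions on weights and out-degree refer only to $B_0^*$. Its out-degree is the largest number of nonzero entries in a row. The lagged matrices are arbitrary.

**Input.** We write $s_{t,j}=\beta_j\xi_{t,j}$ with scales $\beta_j>0$. The $\xi_{t,j}$ are independent copies of a symmetric variable $\xi$ with $\mathbb E|\xi|=1$. The *scale ratio* is $\max_j\beta_j/\min_j\beta_j$. Put
$$q=\mathbb P(\xi=0),\qquad \nu(a)=\mathbb E\Big|\sum_i a_i\xi_i\Big|,\qquad \gamma_n=\frac{\mathbb E|\xi_1+\dots+\xi_n|}{n}.$$
The input is *sparse* if $q\ge2/3$, and *Laplacian* if $\xi$ has density $\frac12e^{-|x|}$.

**Example: stock market.** If shocks are company news, $q$ is the probability that a company has no news on a given day. The scale $\beta_j$ measures how strongly news moves stock $j$, and it will differ between a utility and a chip maker.

**Estimator.** Given independent realizations $X^{(1)},\dots,X^{(N)}$, let
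$$\widehat W\in\operatorname*{arg\,min}_{W:\ B_0\text{ acyclic}}\widehat L(W),\qquad \widehat L(W)=\frac1N\sum_{i=1}^N\|X^{(i)}-X^{(i)}_{\rm past}W\|_1,$$
with the entrywise norm. Since $\det(I-B_0)=1$, this is the common-scale Laplacian MLE. We do not bound the fitted weights. Our positive results also hold on any smaller search space that contains $W^*$.

**Tolerance.** Let $L=\mathbb E\widehat L$. A model is *recovered* if $W^*$ is the only minimizer of $L$ with acyclic $B_0$. The *tolerance* of a class of models is the supremum of all $\kappa$ such that every member with scale ratio at most $\kappa$ is recovered.

## 3 Learning the SVAR with Unequal Scales

We first remove the lags, then find the exact tolerance, and then show which assumptions it needs. Complete proofs are in Appendix A.

**Reduction to the instantaneous graph.** For a candidate $B_0$ define
$$M=(I-B_0^*)^{-1}(I-B_0),\qquad \ell(B_0)=\sum_{j=1}^d\nu(\beta\odot M_j),$$
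where $M_j$ is column $j$ and $\odot$ is the entrywise product. Note that $\ell(B_0^*)=\sum_j\beta_j$.

**Lemma 1.** Almost surely $\sup_W|\widehat L(W)/L(W)-1|\to0$ as $N\to\infty$, and $\widehat W\to W^*$ if the model is recovered. The minimum of $L$ over the lagged matrices is $T\ell(B_0)$. For sparse or Laplacian input, the model is recovered if and only if $B_0^*$ is the only acyclic minimizer of $\ell$.

**Exact tolerance.** Our main result is the following.

**Theorem 2.** Let $\Delta\ge2$ and $\kappa_\Delta=1+q\gamma_\Delta$. Consider the models with weights in $[-1,1]$, out-degree at most $\Delta$, and any number of nodes.

- **(a)** For sparse input, every such model with scale ratio at most $\kappa_\Delta$ is recovered.
- **(b)** For any law of $\xi$ and any $\kappa>\kappa_\Delta$, there are $\theta>0$ and such models, with scale ratio $\kappa$ and arbitrarily large $d$, that are not recovered. In them, almost surely for all large $N$, at least $\theta d$ nodes have one of their true descendants as a parent in $\widehat B_0$.

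For sparse input the tolerance is therefore exactly $1+q\gamma_\Delta$.

*Proof sketch.* Normalize $\min_j\beta_j=1$. The weight bound forces each column of $M$ to carry absolute mass at least $1$ on $\Delta+1$ coordinates. For such vectors we prove
$$\|e^{\beta}\odot m\|_2\le \exp\nu(\beta\odot m),\tag{1}$$
where $e^\beta=(e^{\beta_i})_i$. Hadamard's inequality for $\operatorname{diag}(e^\beta)M$ then gives $\ell(B_0)\ge\sum_j\beta_j$. The exponential weights are what make the determinant produce the sum of the scales rather than their product.

For (b) we fit a long chain of small blocks backwards. In each block one shock of scale $\kappa$ shrinks by a fraction $\delta$, which saves $\kappa\delta$. To first order this costs $q\gamma_\Delta\delta$ for mixing in $\Delta$ other shocks, and $\delta$ for restoring the determinant. See Appendices A.3 and A.4. ∎

The nodes need not share a distribution or a level of sparsity.

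**Corollary 3.** Let the shocks be independent and symmetric, with laws that depend on the node. Assume $\mathbb P(s_{t,j}\ne0)\le p\le1/3$, and put $q=1-p$ and $\beta_j=\mathbb E|s_{t,j}|\in(0,\infty)$. Then Theorem 2(a) holds for all scale ratios up to
$$1+\frac{q+q^2+\dots+q^\Delta}{\Delta}\ \ge\ 2-\frac{p(\Delta+1)}2 .$$

**Example.** For $p=0.05$, the sparsity used by Misiakos and Püschel, the safe ratio exceeds $1.92$, $1.85$ and $1.76$ for $\Delta=2$, $5$ and $10$. In the stock example, if each stock directly moves at most ten others with weights in $[-1,1]$, the scales may differ by 76%, however many stocks there are.

**Laplacian input and larger weights.** The Laplace law has $q=0$, so by Theorem 2(b) it has no margin that is uniform in $d$. The next result gives the rate. It also shows that $1$ is the critical weight bound for sparse input.

**Theorem 4.** There are absolute constants $c_0,C>0$ such that:

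- **(a)** For sparse or Laplacian input, every model with scale ratio at most $1+c_0/\sqrt d$ is recovered, whatever its weights and degrees.
- **(b)** For Laplacian input and all large $d$, some model with weights in $[-1,1]$, out-degree $2$ and scale ratio $1+C/\sqrt d$ is not recovered. A wrong DAG with weights in $[-1,1]$ has strictly smaller loss.
- **(c)** For every $w>1$ there is $C_w$ such that, for any law of $\xi$ and all large $d$, some model with weights in $[0,w]$, out-degree $1$ and scale ratio $1+C_w/\sqrt d$ is not recovered.

*Proof sketch.* In a candidate's causal order, the pivots of $\operatorname{diag}(\beta)M$ are the scales $\beta_j$. A stable Khinchin inequality shows that a candidate with small loss has one dominant entry per column, and the pivots then force $M=I$. For (b) and (c), reversing a chain gains order $(\kappa-1)^2d$. Tapering the weights keeps the cost at the end of the chain bounded. See Appendices A.5 and A.6. ∎

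The table collects the tolerances for fixed $\Delta\ge2$ and large $d$.

| Loss and input | Weights in $[-1,1]$ | Weights in $[-w,w]$, $w>1$ |
|---|---|---|
| Squared error (known) | $1$ | $1$ |
| Absolute error, Laplacian | $1+\Theta(d^{-1/2})$ | $1+\Theta(d^{-1/2})$ |
| Absolute error, sparse | tends to $1+q\gamma_\Delta$ from above | $1+\Theta(d^{-1/2})$ |

**Soft acyclicity.** For speed, SpinSVAR follows Ng et al. (2020) and relaxes the constraint. Without the $L^1$ penalty on $W$, its population objective is
$$\Phi(W)=\log L(W)-\tfrac1d\log|\det(I-B_0)|+\lambda_2h(B_0),$$
where $h(B)=\operatorname{tr}e^{B\odot B}-d$ (Zheng et al., 2018). This relaxation gives up the margin.

**Proposition 5.** For any law of $\xi$, any $\kappa>1$ and any $\lambda_2\ge0$, there is a directed path with weights in $(0,1]$ and scale ratio $\kappa$ for which a directed cycle has smaller $\Phi$ than $W^*$.

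## 4 Related Work

**Unequal variances.** Loh and Bühlmann (2014, Theorem 9) show that least squares tolerates a variance ratio below $1+\mathrm{gap}/d$, where the score gap depends on the model and can be arbitrarily small. Chang and Kim (2025) allow variances that increase weakly along the causal order. Reisach et al. (2021), Xue et al. (2023), Seng et al. (2024) and Ng et al. (2024) document failures of squared losses under rescaling or unequal variances. Theorem 2 needs no gap and no ordering, and its threshold is exact.

**Least absolute error and sparsity.** Misiakos et al. (2023) introduced the $L^1$ residual for DAGs with sparse input and proved a recovery result for its $L^0$ counterpart. For $k=0$, Theorem 2 applies to their constrained $L^1$ objective with symmetric input and no weight penalty.

Estimators with one scale per node avoid the issue at the population level. Laplace scores of this kind are studied by Chaudhuri et al. (2025, 2026). They are different estimators, and Ng et al. (2024) report that the unequal-variance formulation is more prone to poor local solutions.

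**Tools.** Comparing scores through a unit determinant goes back at least to Loh and Bühlmann (2014). Hu and Huang (2023) use a related volume criterion in $L^1$ dictionary learning. The bound $\nu(a)\ge\|a\|_2$ for $q\ge1/2$ is Theorem 4 of Havrilla and Tkocz (2020), proved by the method of Haagerup (1981). Lemma 6(iii) below is a routine refinement of their argument, and the split according to whether one coefficient dominates is standard in that literature. The path examples use the classical time reversal of an autoregression. We have not seen inequality (1) or the block constructions elsewhere.

## 5 Limitations

The results concern global minimizers as $N\to\infty$, with independent symmetric shocks. We give no sample bounds, optimization guarantees or experiments. We do not claim that the condition $q\ge2/3$ is optimal.

Exact zeros matter. Adding Gaussian noise to a sparse input makes $q=0$, so Theorem 2(b) then applies to every $\kappa>1$ on sufficiently large graphs.

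The counterexamples are worst cases with weights near $\pm1$, and graphs with smaller weights may tolerate more. The wrong DAG in Theorem 2(b) has some weights above $1$, by an arbitrarily small amount. Sharpness therefore holds for every search box $[-w,w]$ with $w>1$, but we do not prove it for the box $[-1,1]$ itself. Theorem 4(b) has no such restriction.

## 6 Conclusion

With sparse input and weights in $[-1,1]$, least absolute error tolerates a scale ratio of exactly $1+q\gamma_\Delta$ on graphs of any size. The margin comes from the exact zeros of the input. The Laplace law, from which the estimator is derived, leaves only a margin of order $d^{-1/2}$.

## Appendix A: Mathematical Proofs

We repeatedly use the fact that, for independent integrable $Y,Z$ with $Y$ symmetric,
$$\mathbb E|Y+Z|=\mathbb E\max(|Y|,|Z|).\tag{2}$$

### A.1 Reduction to the instantaneous graph

*Proof of Lemma 1.* The vector $(x_0,\dots,x_k)$ is an invertible linear image of $(s_0,\dots,s_k)$, so no nontrivial linear combination of its entries vanishes almost surely. Hence $V\mapsto\mathbb E\|X_{\rm past}V\|_1$ is a norm, and $L(W)$ is its value at $V=(I,0,\dots,0)^\top-W$.

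Almost surely the empirical seminorms converge to this norm on a countable dense set. By convexity they converge uniformly on the unit sphere, which gives $\sup_W|\widehat L/L-1|\to0$. The feasible set is closed and $L$ is continuous and coercive. So $L(\widehat W)\to\min L$, and $\widehat W\to W^*$ if $W^*$ is the only minimizer.

The residual of $W$ at time $t$ is
$$s_tM+z_t,\qquad z_t=\sum_{\tau=1}^kx_{t-\tau}(B_\tau^*M-B_\tau),$$
and $z_t$ is independent of $s_t$. By (2), $L(W)\ge T\ell(B_0)$, with equality when $B_\tau=B_\tau^*M$ for all $\tau\ge1$.

Finally, let $B_0=B_0^*$ and $W\ne W^*$. Then $z_k\neq0$ with positive probability. For sparse or Laplacian input, $\xi$ has mass in every neighborhood of $0$, so (2) gives $L(W)>L(W^*)$. ∎

### A.2 Estimates for the input norm

The norm $\nu$ is invariant under permutations and sign changes. It is therefore nondecreasing in each $|a_i|$.

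**Lemma 6.**

- **(i)** If $|J|\le n$, then $\nu(a)\ge\gamma_n\sum_{i\in J}|a_i|$.
- **(ii)** If $a=(a_1,a')$, then $\nu(a)\ge|a_1|+q\,\nu(a')$.
- **(iii)** For sparse or Laplacian input and $a\ne0$,
$$\nu(a)\ge\|a\|_2+0.06\,\frac{\|a\|_2^2-\|a\|_\infty^2}{\|a\|_2}.$$
For sparse input and $\|a\|_\infty^2\le\frac12\|a\|_2^2$, also $\nu(a)\ge\frac{1+q}{\sqrt2}\|a\|_2$.

*Proof.* (i) Discard the coordinates outside $J$, take absolute values, pad with zeros to length $n$, and average over cyclic shifts.

(ii) Apply (2) and split according to whether $\xi_1=0$.

(iii) For sparse input put $p=1-q$. Conditioning on the signs $\operatorname{sgn}\xi_i\in\{0,\pm1\}$ and applying Jensen's inequality reduces the claim to the *three-point law* $\mathbb P(\xi=\pm1/p)=p/2$, $\mathbb P(\xi=0)=q$. Its characteristic function is $\phi(t)=1-2p\sin^2(t/(2p))>0$. The Laplace law has $\phi(t)=1/(1+t^2)$.

Let $\|a\|_2=1$ and omit zero coordinates. The weighted AM–GM inequality gives
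$$\nu(a)=\frac2\pi\int_0^\infty\frac{1-\prod_i\phi(a_it)}{t^2}\,dt\ \ge\ \sum_ia_i^2F(a_i^{-2}),\qquad F(s)=\frac2\pi\int_0^\infty\frac{1-\phi(t/\sqrt s)^s}{t^2}\,dt .$$
Here $F(1)=1$ and $F(2)=\sqrt2\gamma_2$. The latter equals $(1+q)/\sqrt2$ for the three-point law and $3/\sqrt8$ for the Laplace law, and both exceed $1.06$. Every coordinate except possibly the largest has $a_i^{-2}\ge2$. So both claims follow if $F$ is increasing.

For the Laplace law this holds because $(1+t^2/s)^s$ increases in $s$. For the three-point law, substitute $t=2p\sqrt s\,x$, fold the integral using $\sum_{n\in\mathbb Z}(x+n\pi)^{-2}=\sin^{-2}x$, and put $\cot x=\sqrt s\,z$. This gives
$$F(s)=\frac1{\pi p}\int_0^\infty\Big[1-\Big(1-\frac{2p}{1+sz^2}\Big)^s\Big]dz .$$
The integrand increases in $s$, because
$$-s\log\Big(1-\frac{2p}{1+sz^2}\Big)=\int_{1-2p}^1\frac{dy}{y/s+z^2}.\qquad∎$$

### A.3 Recovery up to the threshold

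**Lemma 7.** Let the input be sparse and $\beta\in[1,\kappa_\Delta]^d$. Suppose $m\in\mathbb R^d$ satisfies $\sum_{i\in J}|m_i|\ge1$ for some $J$ with $|J|\le\Delta+1$. Then (1) holds, with equality only if $m$ is a signed coordinate vector.

*Proof.* Write $c=q\gamma_\Delta\in(0,q]$ and $\kappa=1+c$. We may assume $m\ge0$. Put $a=\beta\odot m=(a_1,a')$, where $a_1$ is a largest entry, and $n=\nu(a')$. By Lemma 6, $n\ge\|a'\|_2$ and $\nu(a)\ge a_1+qn$.

The function $g(x)=e^{x-1}/x$ is increasing and convex on $[1,2]$. With $G=g(\kappa)$ we have $e^{\beta_i}m_i\le eGa_i$. Moreover,
$$G\sqrt{1+r^2}<1+qr\qquad\text{for }0.6\le r\le1.\tag{3}$$
Indeed $G\le g(1+q)$, and $g(1+q)\sqrt{1+r^2}-1-qr$ is separately convex in $q$ and $r$. It is negative at the four corners of $[\frac23,1]\times[0.6,1]$, since $g(\frac53)<1.17$, $g(2)<1.36$, $\sqrt{1.36}<1.17$ and $\sqrt2<1.42$.

*Case 1: $n\ge0.6a_1$.* If $\|a'\|_2\ge a_1$, then Lemma 6(iii) and (3) with $r=1$ give $\nu(a)>G\|a\|_2$. Otherwise put $r=\min(1,n/a_1)$. Then $\|a'\|_2\le ra_1$, and (3) gives $\nu(a)\ge a_1(1+qr)>G\|a\|_2$. In both situations
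$$\|e^\beta\odot m\|_2\le eG\|a\|_2<e\,\nu(a)\le e^{\nu(a)}.$$

*Case 2: $n<0.6a_1$.* Put $\mu=m_1>0$ and $\delta=1-\mu$. We claim that
$$n\le0.6\kappa\mu\qquad\text{and}\qquad qn\ge c\delta.\tag{4}$$
The first bound is immediate. If $1\in J$, the second follows from Lemma 6(i) applied to $J\setminus\{1\}$. If $1\notin J$, then $n\ge\|a'\|_2\ge(\Delta+1)^{-1/2}$, so $\mu\ge a_1/2>\frac56n\ge\frac1{\Delta+1}$. Hence
$$n\ge\gamma_{\Delta+1}\ge\tfrac{\Delta}{\Delta+1}\gamma_\Delta\ge\delta\gamma_\Delta,$$
which proves (4).

If $n=0$, then $a'=0$ and (4) gives $\mu\ge1$. So $\mu e^{\beta_1}\le e^{\mu-1+\beta_1}\le e^{\beta_1\mu}$, with equality only for $\mu=1$.

Now let $n>0$. It suffices to show that (4) implies, for all $b\in[1,\kappa]$,
$$\mu^2e^{2b(1-\mu)}+G^2n^2e^{2-2b\mu}<e^{2qn},\tag{5}$$
since $b=\beta_1$ then gives (1) strictly. The left side is convex in $b$, so we check the two endpoints.

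*Endpoint $b=1$.* By (3), $G^2-q^2\le(1+q)^2/2-q^2\le1$. Also $n\le1.2\mu<2q\mu$. Therefore
$$\mu^2+G^2n^2<(\mu+qn)^2\le e^{2(\mu+qn-1)},$$
which is (5).

*Endpoint $b=\kappa$.* Put $y=n/\kappa\in(0,0.6\mu]$ and
$$z=qn-c\delta=qy-c(\delta-qy)\ge0.$$
Then (5) reads $\sqrt{\mu^2+y^2}<e^{z-\delta}$.

If $\delta\le qy$, then $z\ge qy$, and
$$\sqrt{\mu^2+y^2}\le\mu+0.3y<\mu+z=1+z-\delta\le e^{z-\delta}.$$

If $\delta>qy$, then $0<\delta<1$. From $c\le q$ we get $z\ge q((1+q)y-\delta)$, and hence $y\le0.6\delta+0.9z$. Since $e^{-\delta}-\mu\ge\delta^2/2-\delta^3/6$,
$$e^{-2\delta}-\mu^2\ge2\mu(e^{-\delta}-\mu)\ge\mu\delta^2(1-\delta/3)\ge\tfrac5{12}\min(\mu,\delta)^2 .$$
In the last step we used $\mu(1-\delta/3)\ge\frac5{12}$ for $\delta\le\frac12$, and $\delta(1-\delta/3)\ge\frac5{12}$ together with $\delta\ge\mu$ for $\delta\ge\frac12$.

Let $y_0=\min(y,0.6\delta)\le0.6\min(\mu,\delta)$. As $0.36<\frac5{12}$, we obtain $\sqrt{\mu^2+y_0^2}<e^{-\delta}$. This finishes the proof if $y=y_0$.

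Otherwise $0.6\delta<y\le0.6\mu$, so $\delta<\frac12$ and $e^{-\delta}>0.6$. The function $x\mapsto\sqrt{\mu^2+x^2}$ has slope at most $0.6$ on $[0,y]$. Thus
$$\sqrt{\mu^2+y^2}<e^{-\delta}+0.6(y-y_0)\le e^{-\delta}+0.54z\le e^{-\delta}(1+z)\le e^{z-\delta}.\qquad∎$$

*Proof of Theorem 2(a).* Rescale so that $\min_j\beta_j=1$, and let $B_0$ be acyclic. The $(j,j)$ entry of $(I-B_0^*)M=I-B_0$ reads
$$M_{jj}-\sum_i(B_0^*)_{ji}M_{ij}=1.$$
So Lemma 7 applies to $M_j$, with $J$ consisting of $j$ and its true children. Since $\det M=1$, Hadamard's inequality gives
$$e^{\sum_j\beta_j}=\det\big(\operatorname{diag}(e^\beta)M\big)\le\prod_j\|e^\beta\odot M_j\|_2\le e^{\ell(B_0)}.$$

Equality forces $M$ to be a signed permutation matrix. Then $I-B_0$ is a signed column permutation of $I-B_0^*$ with nonzero diagonal. As $B_0^*$ is acyclic, the permutation is the identity, and the unit diagonals fix the signs. So $B_0=B_0^*$, and Lemma 1 concludes. ∎

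*Proof of Corollary 3.* Each shock has the law of $\eta_jY_j$, where $\eta_j$ has the three-point law with parameter $p$ and $Y_j\ge0$ is independent with mean $\beta_j$. By Jensen's inequality, replacing $Y_j$ by $\beta_j$ does not increase the instantaneous loss of any candidate, and it leaves that of $B_0^*$ unchanged. The proof of Lemma 1 does not use a common law. So the threshold $\kappa_\Delta$ of the three-point law is safe.

Iterating Lemma 6(ii) gives $\Delta\gamma_\Delta\ge1+q+\dots+q^{\Delta-1}$. Finally, $q^i\ge1-ip$. ∎

### A.4 Failure beyond the threshold

In all counterexamples the lagged matrices are zero and we drop the time index.

*Proof of Theorem 2(b).* Let $0<\epsilon\le1$ and $\lambda=1+\epsilon\Delta$. A *block* has input nodes $u,v_1,\dots,v_{\Delta-1}$. A bar denotes the sum over $l=1,\dots,\Delta-1$. The block creates the nodes
$$\begin{aligned}
u_1&=u+s_1,& v'_l&=v_l-u+s'_l,& u_2&=u_1+s_2,\\
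u_3&=u_2+\epsilon u_1-\epsilon\bar v'+s_3,& v''_l&=v'_l+u_2+s''_l,& u_4&=(u_3+\epsilon\bar v'')/\lambda+s_4 .
\end{aligned}$$
The shock $s_3$ has scale $\kappa$ and all others have scale $1$. The outputs are $(u_4,v'')$. If the shocks are zero, then $v''=v$ and $u_3=\lambda u-\epsilon\bar v$, so the outputs equal the inputs.

Start from $\Delta$ source nodes of scale $1$ and concatenate $R$ blocks, each feeding the next. This DAG has $d=\Delta+(2\Delta+2)R$ nodes, weights in $[-1,1]$ and out-degree at most $\Delta$.

Solving a block backwards gives
$$\begin{aligned}
u_3&=\lambda u_4-\epsilon\bar v''-\lambda s_4,& u_2&=\frac{u_3+\epsilon\bar v''}\lambda-\frac{s_3-\epsilon s_2+\epsilon\bar s''}\lambda,& u_1&=u_2-s_2,\\
v'_l&=v''_l-u_2-s''_l,& u&=u_1-s_1,& v_l&=v'_l+u-s'_l .
\end{aligned}$$
Each equation uses only the block's outputs and nodes solved earlier. These equations therefore define an acyclic $B_0$ whose sources are the last outputs and whose other residuals are the displayed shock terms.

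Per block, the loss changes by
$$f(\epsilon)=(\lambda-1)+\frac{\nu(\kappa,\epsilon,\dots,\epsilon)}\lambda-\kappa,$$
with $\Delta$ entries equal to $\epsilon$. Let $Z$ be a sum of $\Delta$ independent copies of $\xi$, independent of $\xi$. By (2) and dominated convergence,
$$\nu(\kappa,\epsilon,\dots,\epsilon)=\kappa+\mathbb E(\epsilon|Z|-\kappa|\xi|)_+=\kappa+\epsilon q\Delta\gamma_\Delta+o(\epsilon).$$
Hence $f(\epsilon)=\epsilon\Delta(\kappa_\Delta-\kappa)+o(\epsilon)$. Fix a small $\epsilon$ with $f(\epsilon)<0$.

Each last output is a source shock plus $R$ i.i.d. centered integrable increments. By the $L^1$ law of large numbers its mean absolute value is $o(R)$. So
$$\ell(B_0)-\ell(B_0^*)=Rf(\epsilon)+o(R)\le-2\theta\kappa d$$
for some $\theta>0$ and all large $R$. By Lemma 1, almost surely $\ell(\widehat B_0)\le\ell(B_0^*)-\theta\kappa d$ for all large $N$.

If node $j$ has no true descendant among its fitted parents, then $M_{jj}=1$ and its loss is at least $\beta_j$. Any other node saves at most $\kappa$. So there are at least $\theta d$ nodes of the second kind. ∎

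### A.5 Recovery for arbitrary weights

*Proof of Theorem 4(a).* Rescale so that $\prod_j\beta_j=1$, and let $\psi(x)=x-1-\log x\ge0$. For $c_0\le1$,
$$D:=\sum_j\beta_j-d=\sum_j\psi(\beta_j)\le\sum_j(\log\beta_j)^2\le c_0^2 .$$
Below, $o(1)$ denotes a quantity that tends to $0$ with $c_0$, uniformly in $d$, the model and the candidate.

Let $B_0$ be acyclic with $\ell(B_0)\le\ell(B_0^*)$. Number the nodes so that $I-B_0$ is upper triangular, and put $A=\operatorname{diag}(\beta)M$. Each leading principal block of $M$ is the product of the corresponding blocks of $(I-B_0^*)^{-1}$ and $I-B_0$. Both are unit triangular up to a simultaneous permutation of rows and columns, so both have determinant $1$. The leading minors of $A$ are thus $\beta_1\cdots\beta_j$, and the Schur complement formula gives
$$\beta_j=A_{jj}-A_{j,<j}\,A_{<j,<j}^{-1}\,A_{<j,j}.\tag{6}$$

Let $\rho_j=\|A_j\|_2$. Hadamard's inequality gives $\sum_j\log\rho_j\ge0$. With Lemma 6(iii) and $\ell(B_0)\le d+D$ we get
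$$\sum_j\psi(\rho_j)+0.06\sum_j\frac{\rho_j^2-\|A_j\|_\infty^2}{\rho_j}\le D .$$
Mark one entry of largest modulus in each column of $A$, and let $Q$ be $A$ with the marked entries set to zero. Then $\|Q\|_F=o(1)$. Each $\rho_j$, each $\beta_j$ and the modulus of each marked entry is $1+o(1)$.

We show by induction that the marked entries lie on the diagonal. Suppose this holds for the columns before $j$. Then $A_{<j,<j}$ is a diagonal matrix of marked entries plus a block of $Q$, so its inverse has operator norm at most $1+o(1)$. The row $A_{j,<j}$ is part of $Q$. By (6), $A_{jj}=1+o(1)$, so $A_{jj}$ is marked. These bounds involve only $\|Q\|_F$, $\rho_j$, $\beta_j$ and the marked entries, so errors do not accumulate.

Thus $Q$ is the off-diagonal part of $A$. Summing (6) gives
$$\sum_j(\beta_j-A_{jj})\le(1+o(1))\sum_j\|A_{j,<j}\|_2\|A_{<j,j}\|_2\le(\tfrac12+o(1))\|Q\|_F^2 .$$
On the other hand $\rho_j-A_{jj}=\|Q_j\|_2^2/(\rho_j+A_{jj})$, so Lemma 6(iii) gives
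$$\sum_j(\nu(A_j)-A_{jj})\ge(0.56-o(1))\|Q\|_F^2 .$$
Subtracting, $0\ge\ell(B_0)-\ell(B_0^*)\ge(0.06-o(1))\|Q\|_F^2$. For small $c_0$ this forces $Q=0$. Then (6) gives $M=I$, and Lemma 1 concludes. ∎

### A.6 Failure at ratio $1+O(d^{-1/2})$

In both constructions, isolated nodes can be added to reach any large $d$.

*Proof of Theorem 4(b).* Let $1<\kappa\le2$. For $\epsilon,\zeta\in[0,1]$, a block with inputs $(u,v)$ creates
$$\begin{aligned}
u_1&=u-\epsilon v+s_1,& u_2&=\frac{u_1+\zeta v_1}{1+\zeta}+s_3,& u_3&=u_2+\frac{\epsilon-\zeta}{1+\epsilon}v_2+s_5,\\
v_1&=u+v+s_2,& v_2&=v_1-u_2+s_4,& v_3&=v_2+s_6 .
\end{aligned}$$
The shock $s_1$ has scale $\kappa$ and the others have scale $1$. With zero shocks the outputs are $(u_3,v_3)=(u,\frac{1+\epsilon}{1+\zeta}v)$. The backward equations are
$$\begin{aligned}
v_2&=v_3-s_6,\qquad u_2=u_3-\tfrac{\epsilon-\zeta}{1+\epsilon}v_2-s_5,\qquad v_1=u_2+v_2-s_4,\\
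u_1&=u_2-\zeta v_2-(1+\zeta)s_3+\zeta s_4,\qquad u=\frac{u_1+\epsilon v_1-s_1-\epsilon s_2}{1+\epsilon},\qquad v=v_1-u-s_2 .
\end{aligned}$$
Both systems are acyclic with weights in $[-1,1]$, and the forward one has out-degree $2$.

For Laplacian input, (2) gives $\nu(a,b)=a+b^2/(a+b)$ for $a>0$ and $b\ge0$. Reversing a block therefore changes the loss by
$$\nu(1+\zeta,\zeta)-1+\frac{\nu(\kappa,\epsilon)}{1+\epsilon}-\kappa\ \le\ \zeta-\kappa\epsilon+\zeta^2+3\epsilon^2.\tag{7}$$

A *stage* consists of two blocks with the same parameters, with the roles of the two inputs exchanged in the second. With zero shocks it multiplies both inputs by $(1+\epsilon)/(1+\zeta)$. Start from two sources of scale $1$ and concatenate $R\ge9$ stages, so that $d=12R+2$. Choose
$$1+\epsilon_j=(1+R^{-1/2})\frac{j+2}{j+1},\qquad\zeta_j=\epsilon_{R+1-j}.$$
These parameters lie in $[0,1]$. They satisfy $\sum_j\zeta_j=\sum_j\epsilon_j\ge\sqrt R$ and $\sum_j\zeta_j^2=\sum_j\epsilon_j^2=O(1)$.

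The outputs of stage $j$ reach the last outputs with the factor
$$\prod_{i>j}\frac{1+\epsilon_i}{1+\zeta_i}=\frac{2(R+2)}{(j+2)(R-j+2)}\le\frac2{j+2}+\frac2{R-j+2}.$$
The sum of the squares of these factors is $O(1)$. Within a stage, the shocks reach its outputs with bounded coefficients. So the last outputs have variance $O(1)$.

Summing (7), the reversed DAG satisfies
$$\ell(B_0)-\ell(B_0^*)\le-2(\kappa-1)\sqrt R+O(1).$$
This is negative for $\kappa=1+C/\sqrt d$ with $C$ large. ∎

*Proof of Theorem 4(c).* Choose $H\ge1$ with $(1+1/H)^2<w$, and let $n$ be even. Take the path $x_0=s_0$, $x_j=b_jx_{j-1}+s_j$ for $1\le j\le n$. Set $\beta_j=\kappa$ for odd $j$ and $\beta_j=1$ for even $j$, and
$$b_j=\frac{\beta_j}{\sqrt\kappa}\,\frac{\omega_{j-1}}{\omega_j},\qquad\omega_j=\Big(1+\frac{\min(j,n-j)}H\Big)^{-2}.$$
Then $0<b_j\le\sqrt\kappa\,(1+1/H)^2\le w$ for $\kappa$ close to $1$. Since $\prod_{i>j}b_i\le\omega_j$, we have $\mathbb E|x_n|\le\kappa\sum_j\omega_j=O(H)$.

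The reversed path $x_{j-1}=x_j/b_j-s_j/b_j$ has loss $\mathbb E|x_n|+\sqrt\kappa\sum_{j=1}^n\omega_j/\omega_{j-1}$. For $j\le n/2$, the terms $j$ and $n+1-j$ of this sum are reciprocals of the form $1+O(1/j)$. They add up to $2+O(1/j^2)$, so the loss is $n\sqrt\kappa+O(H)$.

The true loss is $1+n(1+\kappa)/2$. The difference is at most $-\frac n2(\sqrt\kappa-1)^2+O(H)$, which is negative for $\kappa=1+C_w/\sqrt d$ with $C_w$ large. ∎

### A.7 Soft acyclicity

*Proof of Proposition 5.* Use the path and scales of the previous proof, now with $b_j=\beta_j/\kappa$ and $d=n+1$. Let $B_0$ have the edges $j\to j-1$ with weights $1/b_j$, and the edge $0\to n$ with weight $-1$.

Each residual $-s_j/b_j$ has mean absolute value $\kappa$. The remaining residual $x_n+x_0$ has bounded mean absolute value, because the products of the $b_j$ decay geometrically. Moreover,
$$\det(I-B_0)=1+\kappa^{n/2},\qquad h(B_0)=d\sum_{r\ge1}\frac{\kappa^{nr}}{(rd)!}\to0\quad\text{as }n\to\infty.$$
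Hence
$$\Phi(W)-\Phi(W^*)\to\log\kappa-\tfrac12\log\kappa-\log\frac{1+\kappa}2=\log\frac{2\sqrt\kappa}{1+\kappa}<0.\qquad∎$$
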